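\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\vec}{\mathbf}
\newcommand{\T}{{\mathsf{T}}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\gam}{\bm{\gamma}}
\newcommand{\bphi}{\bm{\phi}}

\title{Krylov-aware trace estimation is instance optimal\\ in block size and depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

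\begin{document}
\maketitle

\begin{abstract}
We show that the Krylov-aware estimator of Chen and Hallman, without modification, makes nearly the best possible use of a block Krylov subspace when estimating $\tr(f(\vec A))$. This holds for every symmetric matrix $\vec A$ and every continuous function $f$. Specifically, suppose that some algorithm, which may be adaptive and tailored to the spectrum of $\vec A$, uses $b$ starting vectors and $q$ matrix loads to certify error $\epsilon$ on a random resampling of that spectrum. Then the Krylov-aware estimator has error $O(\epsilon)$ on $\vec A$ with block size $O(bL^4)$ and depth $O(qL)$, where $L$ is a logarithmic factor. Nothing is assumed about gaps, multiplicities, spectral decay, or the dimension. The proof rests on a dichotomy: each eigenvalue is either deflated by the block-Lanczos algorithm, or it influences every competing algorithm only through a small polynomial of low degree. We also give a rigorous stopping rule which finds nearly optimal parameters automatically.
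\end{abstract}

\section{Introduction}

We study how accurately $\tr(f(\vec A))=\sum_{j=1}^d f(\lambda_j)$ can be determined from matrix-vector products (matvecs) with a symmetric matrix $\vec A\in\RR^{d\times d}$. The classical approach averages quadratic forms $\bm\psi^\T f(\vec A)\bm\psi$ over random vectors and evaluates each one by Lanczos quadrature \cite{BFG,UCS}. Hutch++ \cite{MMMW} lowers the variance by first splitting off a low-rank part of $f(\vec A)$. Chen and Hallman \cite{CH} noticed that the entire block Krylov subspace built while finding this part can be split off with no further matvecs. Their \emph{Krylov-aware} estimator never leaves a larger remainder than Hutch++, and in their experiments it is often much more efficient.

This raises the question of what else the Krylov subspace contains. After $q$ steps with block size $b$, the block-Lanczos algorithm has produced about $b^2q$ numbers, and the Krylov-aware estimator is just one way of processing such data. One could instead symmetrize over the starting vectors \cite{ETW,MAS}, fit a spectrum by maximum likelihood, use the fact that multiplicities are integers, or choose later vectors in the light of earlier results. Existing lower bounds \cite{MMMW,Chewi,DEM,BJMMR} do not tell us whether a second improvement of the same magnitude is available. They concern specially constructed matrices, whereas the value of deflation depends on the spectrum at hand.

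The goal of this paper is to show that, up to logarithmic factors in the block size and depth, no such improvement exists for any spectrum or any function.

\paragraph{Contributions}
Our main result is Theorem~\ref{thm:main}, which compares the Krylov-aware estimator, on each input separately, with every algorithm that can certify its answer from $b$ starting vectors and $q$ matrix loads. It is derived from two results that do not involve $f$. Theorem~\ref{thm:found} identifies, with no gap assumption, a set of eigenvectors captured by a random block Krylov subspace. Theorem~\ref{thm:hidden} shows that the remaining eigenvalues cannot be located by any competing algorithm, and describes how they affect its output. In Section~\ref{sec:adaptive} we present an adaptive variant which is provably correct on all inputs and selects its own block size and depth.

\subsection{Motivating example}

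The application emphasized in \cite{CH} is the partition function $Z(\beta)=\tr(\exp(-\beta\vec A))$ of a quantum system. Low-rank approximation is the natural method at low temperature, and sampling is natural at high temperature. In between, the difficulty depends on the degeneracies, bands, and gaps of the low-lying spectrum, and one might expect each Hamiltonian and temperature to call for its own algorithm.

Theorem~\ref{thm:main} shows that one run suffices. Fix a Hamiltonian, a budget $(b,q)$, and a finite grid of temperatures. At each temperature, take the best certifying algorithm within that budget, designed with full knowledge of the spectrum. A single Krylov-aware run matches all of these algorithms up to a constant factor in the error. For relative error $\rho$, its overhead in block size and depth is polylogarithmic in $d$, $1/\rho$, $\beta\|\vec A\|_2$, and the number of temperatures.

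\subsection{Notation}

The eigenvalues of $\vec A$ are $\lambda_1,\dots,\lambda_d$, with orthonormal eigenvectors $\vec u_1,\dots,\vec u_d$. They lie in a compact interval $I$ of length $|I|>0$, on which $f$ is continuous. We write $\cP_k$ for the polynomials of degree at most $k$ and $\cK_{k+1}(\vec A,\vec\Omega)$ for the span of the columns of $\vec\Omega,\vec A\vec\Omega,\dots,\vec A^k\vec\Omega$. A Gaussian matrix has independent standard normal entries. Matrices and tensors carry the entrywise inner product $\langle\cdot,\cdot\rangle$ and its norm $\|\cdot\|_\F$, while $\|\cdot\|_2$ is the Euclidean or operator norm. The letter $C$ denotes absolute constants. Arithmetic is exact.

\section{Background}

\subsection{The Krylov-aware estimator}

Algorithm~\ref{alg:ka} is the main algorithm of \cite[\S3.1]{CH}. That algorithm has four parameters. We set the block size and the number of probe vectors to $B$, and both Lanczos depths to $n\ge2$. Rank-deficient blocks are reduced in the usual way, and $t_{\rm rem}=0$ if $\cK=\RR^d$. The cost is at most $3Bn$ matvecs.

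\begin{algorithm}[ht]
\caption{Krylov-aware trace estimation \cite{CH}}\label{alg:ka}
\begin{algorithmic}[1]
\State Sample a Gaussian $\vec\Omega\in\RR^{d\times B}$ and run $2n$ steps of block-Lanczos from it
\State Let $\vec Q$ be an orthonormal basis for $\cK\equiv\cK_{n+1}(\vec A,\vec\Omega)$
\State Let $\vec T$ be the compression of $\vec A$ to $\cK_{2n}(\vec A,\vec\Omega)$, viewed as an operator on that space
\State Sample a Gaussian $\vec\Psi\in\RR^{d\times B}$ and set $[\vec y_1,\dots,\vec y_B]=(\vec I-\vec Q\vec Q^\T)\vec\Psi$
\State Let $\vec T^{(i)}$ be the tridiagonal matrix from $n$ Lanczos steps started at $\vec y_i$
\State $t_{\rm defl}(f)=\tr(\vec Q^\T f(\vec T)\vec Q)$, \quad $t_{\rm rem}(f)=\frac{d-\dim\cK}{B}\sum_{i=1}^B[f(\vec T^{(i)})]_{1,1}$
\State \Return $t_{\rm defl}(f)+t_{\rm rem}(f)$
\end{algorithmic}
\end{algorithm}

The eigenvalues of $\vec T$ and $\vec T^{(i)}$ lie in $I$. For $p\in\cP_{2n-1}$ the quadratures are exact \cite{CH,GM}:
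\begin{equation}\label{eq:exact}
\vec Q^\T p(\vec T)\vec Q=\vec Q^\T p(\vec A)\vec Q,\qquad
[p(\vec T^{(i)})]_{1,1}=\vec y_i^\T p(\vec A)\vec y_i\,/\,\vec y_i^\T\vec y_i .
\end{equation}

\subsection{Competing algorithms}

A general randomized algorithm proceeds in rounds, called \emph{matrix loads}. In each round it chooses finitely many query vectors, using everything it has seen, and receives their products with the matrix. A query is a \emph{starting vector} if it is not in the span of the preceding queries and the responses from earlier rounds. The algorithm has \emph{type $(b,q)$} if it uses at most $b$ starting vectors and $q$ loads. Its other computations are unrestricted.

Any way of processing $q$ steps of block-Lanczos with block size $b$ has type $(b,q)$. So does any algorithm at all that makes $b$ matvecs in $q$ loads. Algorithm~\ref{alg:ka} has type $(2B,2n)$.

No estimator can compete with a program that simply prints the value of $\tr(f(\vec A))$. As is usual for instance optimality \cite{FLN}, we therefore require the competitor to be trustworthy on all inputs, but allow it to decline to answer. It only needs to answer on inputs that resemble $\vec A$.

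\begin{definition}\label{def:cert}
The \emph{resampled matrix} $\vec A^\sharp$ is formed as follows. Independently for each $j$, keep $\lambda_j$ with probability $1/2$, and otherwise replace it by a uniform draw from $\lambda_1,\dots,\lambda_d$. Then choose Haar-random eigenvectors.

An algorithm which either returns a number or declines \emph{certifies error $\epsilon$ near $\vec A$} if
\begin{enumerate}
\item[(i)] for every symmetric $d\times d$ input $\vec A'$ with spectrum in $I$, the probability that it returns a number farther than $\epsilon$ from $\tr(f(\vec A'))$ is at most $1/10$, and
\item[(ii)] on input $\vec A^\sharp$, it declines with probability at most $1/100$.
\end{enumerate}
\end{definition}

The matrix $\vec A^\sharp$ has the same dimension as $\vec A$ and no new eigenvalues, and its expected spectral density equals that of $\vec A$. A typical competitor is a method with a valid stopping rule, made to decline when its budget runs out. The competitor may depend on $f$, $\epsilon$, $I$, and the whole spectrum of $\vec A$.

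The following variant of the block Krylov reduction of Chewi et al.\ \cite{Chewi} describes the information available to a competitor. For a diagonal $\vec\Lambda=\operatorname{diag}(\lambda_1',\dots,\lambda_d')$ and a Gaussian $\vec\Gamma\in\RR^{d\times b}$ with rows $\gam_j^\T$, define the \emph{block moments}
\begin{equation}\label{eq:moments}
\vec M_k=\vec\Gamma^\T\vec\Lambda^k\vec\Gamma=\sum_{j=1}^d(\lambda_j')^k\,\gam_j\gam_j^\T,\qquad 0\le k\le 2q .
\end{equation}

\begin{lemma}\label{lem:sim}
For every algorithm of type $(b,q)$ there is a randomized function of $\vec M_0,\dots,\vec M_{2q}$ which, for every $\vec\Lambda$, has the same distribution as the output of the algorithm on $\vec U^\T\vec\Lambda\vec U$, with $\vec U$ Haar orthogonal.
\end{lemma}

All proofs are collected in Section~\ref{sec:proofs}.

\section{Instance optimality}

\subsection{Main theorem}

Given $\epsilon>0$, fix any $\eta\in(0,1/2]$ such that
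\begin{equation}\label{eq:eta}
|f(x)-f(y)|\le\epsilon/d\qquad\text{whenever } x,y\in I \text{ and } |x-y|\le\eta|I| .
\end{equation}

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1/2]$ and $L=\log(dbq/(\eta\delta))$. Suppose some algorithm of type $(b,q)$ certifies error $\epsilon$ near $\vec A$. If
\[
B\ge C\,b\,L^4\qquad\text{and}\qquad n\ge C\,q\,L,
\]
then with probability at least $1-\delta$ the output of Algorithm~\ref{alg:ka} on $\vec A$ satisfies
\[
|t_{\rm defl}(f)+t_{\rm rem}(f)-\tr(f(\vec A))|\le150\,\epsilon .
\]
\end{theorem}

Several comments are in order. First, $f$ enters the parameters only through $\log(1/\eta)$. For H\"older functions, including the square root, this is logarithmic in $d/\epsilon$ and the H\"older constant. Algorithm~\ref{alg:ka} does not use $I$, so we may take $I=[\lambda_{\min},\lambda_{\max}]$ and give the competitor the extreme eigenvalues for free. For the partition function with $\epsilon=\rho Z(\beta)$, we can then use $\eta=\min\{1/2,\rho/(d\beta|I|)\}$. A union bound gives the claim in the motivating example.

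Second, Algorithm~\ref{alg:ka} uses $O(bqL^5)$ matvecs at the stated parameters. This is within a factor $O(L^5)$ of the cost of running $q$ steps of block-Lanczos with block size $b$. Against an arbitrary adaptive algorithm with $m$ matvecs in $q\le m$ loads, the bound is $O(mqL^5)$. We do not claim optimality in total matvecs against that larger class.

Third, the theorem fails for Hutch++, even with exact products with $f(\vec A)$. Let $d$ be even, let $\vec A$ have $d$ equally spaced eigenvalues, and let $f$ be piecewise linear with alternating values $\pm1$ at them. With high probability the multiplicities of $\vec A^\sharp$ are $O(\log d)$, so block-Lanczos with $O(\log d)$ starting vectors exhausts $\RR^d$ and certifies the exact trace. After Hutch++ removes $B\le d/4$ directions, interlacing leaves at least $d/4$ eigenvalues equal to each of $\pm1$. Its standard deviation with $B$ probes is therefore at least of order $\sqrt{d/B}$.

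We have made no attempt to optimize constants or powers of $L$.

\subsection{Deflated and hidden eigenvalues}\label{sec:weights}

Fix $q\ge1$ and $\alpha\in(0,1)$. One should think of $\alpha$ as roughly $1/b$. For weights $\sigma\in[0,1]^d$, write $\|p\|_\sigma^2=\sum_j\sigma_jp(\lambda_j)^2$. Call $\sigma$ \emph{admissible} if
\begin{equation}\label{eq:admissible}
\sigma_j\,p(\lambda_j)^2\le\alpha\|p\|_\sigma^2\qquad\text{for all } j \text{ and all } p\in\cP_{2q}.
\end{equation}
The admissible vectors form a nonempty compact set that is closed under entrywise maxima. From now on $\sigma$ is its largest element. This is a coherence-reducing reweighting, in the sense of \cite{Cohen}, of the Vandermonde matrix of the eigenvalues. Define
\[
K(x)=\sup\{p(x)^2:p\in\cP_{2q},\ \|p\|_\sigma\le1\}\in(0,\infty].
\]
Then
\begin{equation}\label{eq:fixed}
\sigma_j=\min\{1,\alpha/K(\lambda_j)\}.
\end{equation}
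Indeed, \eqref{eq:admissible} says that $\sigma_j$ is at most this value, and raising $\sigma_j$ to it preserves admissibility. The \emph{deflated indices} and the \emph{hidden set} are
\[
\cD=\{j:K(\lambda_j)>\alpha/2\},\qquad H=\{x\in I:K(x)\le\alpha\}.
\]
Every $j$ satisfies $j\in\cD$ or $\lambda_j\in H$, and $\sigma_j=1$ for $j\notin\cD$.

\begin{theorem}\label{thm:found}
Let $r$ be an integer with $2^r\ge16d$, and let $\vec\Omega\in\RR^{d\times B}$ be Gaussian with $B\ge32/\alpha$. With probability at least $1-2de^{-B/32}$,
\[
\operatorname{dist}\bigl(\vec u_j,\cK_{4qr+1}(\vec A,\vec\Omega)\bigr)\le(\sigma_j/2)^r\qquad\text{for all } j\in\cD .
\]
\end{theorem}

The set $\cD$ can be much larger than the block size and can include interior eigenvalues. The factor $\sigma_j^r$ is essential later, because our polynomials may be exponentially large at deflated eigenvalues.

To state the converse, let $\phi_1,\dots,\phi_h\in\cP_{2q}$ be a maximal orthonormal family for the seminorm $\|\cdot\|_\sigma$, and set
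\[
\bphi(x)=(\phi_1(x),\dots,\phi_h(x))^\T,\qquad\vec v(x)=\bphi(x)/\sqrt\alpha .
\]
If $K(x)<\infty$, every polynomial of seminorm zero vanishes at $x$. In that case
\begin{equation}\label{eq:repro}
p(x)=\sum_{a=1}^h\langle p,\phi_a\rangle_\sigma\,\phi_a(x)\quad(p\in\cP_{2q}),\qquad K(x)=\|\bphi(x)\|_2^2 .
\end{equation}
This applies to $x\in H$, where $\|\vec v(x)\|_2\le1$, and to every $\lambda_j$ with $\sigma_j>0$.

\begin{theorem}\label{thm:hidden}
Let $r\ge1$ be an integer and $\alpha=(25600\,r)^{-2}/b$. Fix an index $j_0$ and a probability distribution $\pi$. Set $\lambda_{j_0}'=x$. Independently for each $j\ne j_0$, let $\lambda_j'=\lambda_j$ with probability $1/2$, and otherwise draw $\lambda_j'$ from $\pi$.

Let $F\in[-1,1]$ be any randomized measurable function of $(\lambda_j')_{j\ne j_0}$ and the block moments \eqref{eq:moments}. There are tensors $\vec C_k\in(\RR^h)^{\otimes k}$, independent of $x$, with $\|\vec C_k\|_\F\le100^{-k}$ and
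\[
\Bigl|\,\EE F-\sum_{k=0}^{r-1}\langle\vec C_k,\vec v(x)^{\otimes k}\rangle\Bigr|\le4rqb\,2^{-r}\qquad\text{for all } x\in H .
\]
\end{theorem}

Once $r\ge C\log(2qb)$, moving an eigenvalue anywhere within $H$ changes $\EE F$ by at most $1/40$. Together with Lemma~\ref{lem:sim}, this says that no algorithm of type $(b,q)$ can locate that eigenvalue, even if it is told all the others.

\subsection{From estimators to polynomials}

An accurate estimator must change by about $f(x)-f(y)$ when an eigenvalue moves from $y$ to $x$. By Theorem~\ref{thm:hidden}, this change is nearly a polynomial on $H$. The next lemma turns this observation into one-sided approximations of $f$. In it, and in the proof of Theorem~\ref{thm:main}, we use
\begin{equation}\label{eq:params}
r=\lceil C_0L\rceil,\qquad\alpha=\frac{(25600\,r)^{-2}}{16rb},\qquad
\bar\omega_j=\begin{cases}(\sigma_j/2)^{2r}&j\in\cD,\\1&j\notin\cD,\end{cases}
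\end{equation}
where $C_0$ is a sufficiently large absolute constant.

\begin{lemma}\label{lem:sandwich}
Suppose some algorithm of type $(b,q)$ certifies error $\epsilon$ near $\vec A$. Then there are $p_\pm\in\cP_{4qr}$ and constants $c_\pm$ such that $p_-\le f\le p_+$ on $I$ and
\[
\sum_j\bar\omega_j\,|p_\pm(\lambda_j)-f(\lambda_j)|\le71\epsilon,\qquad
\sum_j\bar\omega_j\,(p_\pm(\lambda_j)-c_\pm)^2\le(200\epsilon)^2/\alpha .
\]
\end{lemma}

Algorithm~\ref{alg:ka} does not have to find these polynomials. Its quadrature weights are positive, so their existence is enough. To make this precise, consider an orthonormal matrix $\vec W$ with range in $\cK$, polynomials $p_\pm\in\cP_{n-1}$, and constants $c_\pm$. Put $\omega_j=\|(\vec I-\vec W\vec W^\T)\vec u_j\|_2^2$. We call $(\vec W,p_\pm,c_\pm)$ an \emph{$(E,V)$-certificate} if
\begin{gather}
\|\vec A\vec W-\vec W(\vec W^\T\vec A\vec W)\|_2\le\eta|I|,\qquad p_-\le f\le p_+\ \text{ on } I,\label{eq:cert1}\\
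\sum_j\omega_j\,(p_+-p_-)(\lambda_j)\le E,\qquad\sum_j\omega_j\,(p_\pm(\lambda_j)-c_\pm)^2\le V.\label{eq:cert2}
\end{gather}

\begin{lemma}\label{lem:cert}
Fix $\vec\Omega$, and suppose an $(E,V)$-certificate exists with $V\ge\epsilon^2$. Then Algorithm~\ref{alg:ka} has error at most $E+5\epsilon$, except with probability $4\exp(-B\epsilon^2/(8V))$ over $\vec\Psi$.
\end{lemma}

\subsection{Relation to past work}

Chen and Hallman \cite{CH} bound the bias and variance of their estimator in terms of quadrature errors and the deflated matrix. They leave a priori bounds on the deflation for future work. Persson, Chen, and Musco \cite{PCM} provide such bounds for low-rank approximation of $f(\vec A)$, with block size at least the target rank. Smaller blocks are analyzed in \cite{MMM,CEMMR,KS}, with bounds that depend on eigenvalue gaps. Theorem~\ref{thm:found} instead identifies a set of captured eigenvectors for an arbitrary spectrum, and Theorem~\ref{thm:hidden} shows that this set is large enough. The pair is a finite-dimensional analogue of Kuijlaars' asymptotic description of the eigenvalues found by single-vector Lanczos \cite{Kuijlaars}, with $\cD$ in the role of the saturated region. The reweighting itself is due to Cohen et al.\ \cite{Cohen}, who used it to study uniform row sampling.

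The closest lower bounds are those of Chewi et al.\ \cite{Chewi} and Derezi\'nski, Epperly, and Meyer \cite{DEM}. The latter show that if $f$ is hard to approximate in degree $t$, then some matrix of dimension at least of order $t^6$ requires $\Omega(t)$ matvecs. Bhattacharjee et al.\ \cite{BJMMR} analyze deflation for spectral density estimation and give a nearly matching worst-case lower bound. These results count total matvecs. Ours constrains starting vectors and loads separately, and it applies to each spectrum in its own dimension. We know of no earlier result of this kind for spectral sums.

Three further ideas are borrowed. One-sided approximation is the classical tool for positive quadrature rules \cite{GM}. The principle that linear estimators are nearly minimax over convex families of distributions \cite{DL} motivates Lemma~\ref{lem:sandwich}. Bounding high derivatives of a convolution by giving one derivative to each factor is standard in work on local limit theorems; see for instance \cite{BCG}.

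\section{Adaptive variant}\label{sec:adaptive}

The adaptive method of \cite[\S4.1]{CH} takes the block size and quadrature degree as inputs, and its stopping rule is heuristic. Certificates give a rigorous alternative, because they can be checked from the Lanczos data.

Condition \eqref{eq:cert1} can be checked directly, since $\vec A\vec W=\vec T\vec W$. For \eqref{eq:cert2}, draw \emph{pilot} vectors $\tilde{\vec y}_i=(\vec I-\vec Q\vec Q^\T)\tilde{\bm\psi}_i$ with $\tilde{\bm\psi}_i$ Gaussian, and set
\[
\hat\omega_j=\|(\vec Q\vec Q^\T-\vec W\vec W^\T)\vec u_j\|_2^2+\frac1B\sum_{i=1}^B(\vec u_j^\T\tilde{\vec y}_i)^2 .
\]
The individual $\hat\omega_j$ are unknown. However, by \eqref{eq:exact}, $n$ Lanczos steps from each pilot give
\[
\sum_j\hat\omega_j\,p(\lambda_j)=\tr\bigl((\vec Q\vec Q^\T-\vec W\vec W^\T)p(\vec A)\bigr)+\frac1B\sum_{i=1}^B\tilde{\vec y}_i^\T p(\vec A)\tilde{\vec y}_i
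\]
for every $p\in\cP_{2n-1}$. An \emph{empirical} certificate is one that satisfies \eqref{eq:cert1} and \eqref{eq:cert2} with $\hat\omega_j$ in place of $\omega_j$.

\begin{algorithm}[ht]
\caption{Certified Krylov-aware trace estimation}\label{alg:ada}
\begin{algorithmic}[1]
\State $s=\lceil\log(12d^2/\delta)\rceil$
\For{powers of two $B\ge16s$, $n\ge2$ with $Bn\le d$, in order of increasing $Bn$}
\State Run lines 1--3 of Algorithm~\ref{alg:ka}, and $n$ Lanczos steps from each of $B$ pilots
\If{an empirical $\bigl(300\epsilon,\ B\epsilon^2/(16s)\bigr)$-certificate exists}
\State Finish Algorithm~\ref{alg:ka} with a fresh $\vec\Psi$ and \Return its output
\EndIf
\EndFor
\State Recover $\vec A$ with $d$ matvecs and \Return $\tr(f(\vec A))$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ada}
For every $\vec A$ with spectrum in $I$, Algorithm~\ref{alg:ada} has error at most $605\epsilon$ with probability at least $1-\delta$. If some algorithm of type $(b,q)$ certifies error $\epsilon$ near $\vec A$, then with probability at least $1-\delta$ Algorithm~\ref{alg:ada} stops after $O(bqL^6)$ matvecs.
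\end{theorem}

The search for a certificate needs no matvecs. It is convex for fixed $\vec W$, but we do not claim that the search over $\vec W$ takes polynomial time.

\begin{remark}
Resampling does not hold the competitor to a standard that the Krylov-aware method fails to meet. Suppose $\lambda_j$ is used $\kappa_j$ times in $\vec A^\sharp$. Then $\EE\kappa_j=1$, and $\max_j\kappa_j\le r$ except with probability $d2^{-r}$. Give each copy the weight $\sigma_j$. The proof of Theorem~\ref{thm:found} applies to $\vec A^\sharp$ once $B\ge32r/\alpha$, since the sum in \eqref{eq:aij} grows by a factor of at most $r$. The four sums in Lemma~\ref{lem:sandwich} keep their expectations. By Markov's inequality, under the hypotheses of Theorem~\ref{thm:main} a single pass through the loop of Algorithm~\ref{alg:ada}, run with tolerance $1000\epsilon$ and $\delta=10^{-3}$, itself certifies error $O(\epsilon)$ near $\vec A$.
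\end{remark}

\section{Proofs}\label{sec:proofs}

After an affine change of variable, we may assume $I=[0,1]$.

\subsection{Reduction to block moments}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
We reveal $\vec U$ gradually. Let $\mathcal V$ be the span of the queries and responses processed so far. Given the history and the restriction of $\vec U$ to $\mathcal V$, the rest of $\vec U$ is a uniformly random isometry from $\mathcal V^\perp$ to $(\vec U\mathcal V)^\perp$. The simulator stores a basis of $\mathcal V$ explicitly. It stores the image of each basis vector as a list of coefficients with respect to the columns of the matrices $\vec\Lambda^k\vec\Gamma$.

In each round, process the queries first. A query in $\mathcal V$ has a known image. For a starting vector, map its normalized component in $\mathcal V^\perp$ to the normalized projection onto $(\vec U\mathcal V)^\perp$ of the next unused column of $\vec\Gamma$. That column is independent of the history, so the image has the correct uniform distribution. At most $b$ columns are needed.

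Next process the responses. For a query $\vec x$, split $\vec\Lambda\vec U\vec x$ into its components in $\vec U\mathcal V$ and $(\vec U\mathcal V)^\perp$. The preimage of the first is known. The preimage of the second is a uniformly random vector of the same length in $\mathcal V^\perp$, which the simulator draws itself.

By induction, the images of queries in round $t$ involve powers $k\le t-1$, and the images of responses involve $k\le t$. Every projection and length used above is therefore determined by $\vec M_0,\dots,\vec M_{2q}$.
\end{proof}

\subsection{Deflated eigenvalues}

\begin{proof}[Proof of Theorem~\ref{thm:found}]
Some weights may vanish, so we first regularize. For $\rho>0$, repeat the definitions of $\sigma$ and $K$ with $\|p\|_\sigma^2+\rho\int_Ip^2$ in place of $\|p\|_\sigma^2$, obtaining $\sigma^\rho$ and $K^\rho$. Identity \eqref{eq:fixed} still holds and $K^\rho$ is finite, so all $\sigma_j^\rho$ are positive. As $\rho\downarrow0$, the vectors $\sigma^\rho\ge\sigma$ decrease to an admissible vector, which must be $\sigma$. Hence $K^\rho$ increases pointwise to $K$, and it defines the same set $\cD$ for small $\rho$. It suffices to prove the claim for $\sigma^\rho$, because the corresponding events decrease to the desired event. We drop the superscript.

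Let $j\in\cD$. By \eqref{eq:fixed}, $\sigma_jK(\lambda_j)>\alpha/2$. So there is $e_j\in\cP_{2q}$ with $e_j(\lambda_j)=1$ and $\sum_i\sigma_ie_j(\lambda_i)^2\le2\sigma_j/\alpha$. In other words,
\begin{equation}\label{eq:aij}
a_{ij}\equiv\sqrt{\sigma_i/\sigma_j}\;e_j(\lambda_i)\qquad\text{satisfies}\qquad a_{jj}=1,\quad\sum_ia_{ij}^2\le2/\alpha .
\end{equation}
The deterministic set $\mathcal N_j=\{i:|a_{ij}|>1/2\}$ contains $j$ and has at most $8/\alpha\le B/4$ elements.

Put $\gam_i=\vec\Omega^\T\vec u_i$. The extreme singular values of a Gaussian $k\times B$ matrix, $k\le B$, violate each of the bounds $\sqrt B\pm(\sqrt k+t)$ with probability at most $e^{-t^2/2}$ \cite[\S5.3]{Vershynin}. Thus, except with probability $2de^{-B/32}$, all $\|\gam_i\|_2\le2\sqrt B$, and for each $j\in\cD$ the matrix with rows $(\gam_i^\T)_{i\in\mathcal N_j}$ has smallest singular value at least $\sqrt B/4$. We can then choose $\vec c_j$ with
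\[
\gam_j^\T\vec c_j=1,\qquad\gam_i^\T\vec c_j=0\quad(i\in\mathcal N_j\setminus\{j\}),\qquad\|\vec c_j\|_2\le4/\sqrt B .
\]

The vector $\vec z_j=\sigma_j^{-r}e_j(\vec A)^{2r}\vec\Omega\vec c_j$ lies in $\cK_{4qr+1}(\vec A,\vec\Omega)$, and
\[
\sigma_i^r\,\vec u_i^\T\vec z_j=a_{ij}^{2r}\,\gam_i^\T\vec c_j=\mathbf 1_{i=j}+E_{ij},\qquad|E_{ij}|\le8\cdot4^{-r}.
\]
The $d\times|\cD|$ matrix $\vec E$ satisfies $\|\vec E\|_2\le8d\,4^{-r}\le2^{-r-1}$. Let $\vec E_\cD$ consist of its rows in $\cD$, and multiply $[\vec z_j]_{j\in\cD}$ on the right by $(\vec I+\vec E_\cD)^{-1}$, which has norm at most $2$. Since $\sigma_i=1$ outside $\cD$, column $j$ of the result is $\sigma_j^{-r}\vec u_j$ plus a vector of norm at most $2^{-r}$. Multiplying by $\sigma_j^r$ gives the claim.
\end{proof}

\subsection{Hidden eigenvalues}

We first show that the other eigenvalues smooth the statistic $F$. We then show that a smooth function, averaged over the contribution of one eigenvalue, is nearly a polynomial. We may assume $H\ne\emptyset$, so that $h\ge1$.

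Let $\cZ$ be the space of $h$-tuples of symmetric $b\times b$ matrices. For a set $\mathcal J$ of indices with positive weights, define
\[
\vec Z_{\mathcal J}=\sum_{j\in\mathcal J}\bphi(\lambda_j)\otimes\gam_j\gam_j^\T\in\cZ .
\]
Let $\vec P$ be the $|\mathcal J|\times hb$ matrix with rows $\sqrt{\sigma_j}\,(\bphi(\lambda_j)\otimes\gam_j)^\T$, and set
\[
s_{\min}=\min_{\|\vec x\|_2=1}\|\vec P\vec x\|_2,\qquad s_0=\frac1{8\sqrt r},\qquad
\chi_{\mathcal J}=\min\bigl\{1,\max\{0,\,s_{\min}/s_0-1\}\bigr\}.
\]

\begin{lemma}\label{lem:score}
Suppose $\alpha b\le1$, and let $J=128r$. There is a random element $\vec S$ of $\cZ$, depending only on $(\gam_j)_{j\in\mathcal J}$, such that
\[
\EE[\chi_{\mathcal J}\,\partial_{\vec Y}G(\vec Z_{\mathcal J})]=\EE[G(\vec Z_{\mathcal J})\langle\vec S,\vec Y\rangle],\qquad
\EE\langle\vec S,\vec Y\rangle^2\le J^2\|\vec Y\|_\F^2
\]
for all $\vec Y\in\cZ$ and all bounded smooth $G$ with bounded gradient.
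\end{lemma}

\begin{proof}
Restrict $\vec\Gamma$ to the rows in $\mathcal J$, and let $\vec\Sigma=\operatorname{diag}(\sigma_j)_{j\in\mathcal J}$. Stack the blocks of $\vec Y$ into an $hb\times b$ matrix, and assume $\|\vec Y\|_\F=1$. Where $s_{\min}\ge s_0$, define
\[
\vec R=\tfrac12(\vec P^\T\vec P)^{-1}\vec Y,\qquad\vec X=\vec P\vec R,\qquad\vec V=\vec\Sigma^{1/2}\vec X .
\]
Then $\|\vec R\|_\F\le1/(2s_0^2)$ and $\|\vec V\|_\F\le\|\vec X\|_\F\le1/(2s_0)$. When $\vec\Gamma$ moves in the direction $\vec V$, block $a$ of $\vec Z_{\mathcal J}$ moves by block $a$ of $\vec P^\T\vec X=\vec Y/2$ plus its transpose. So $\vec Z_{\mathcal J}$ moves in the direction $\vec Y$.

We next bound the Jacobian of $\vec V$ with respect to $\vec\Gamma$. Differentiation gives
\[
\mathrm d\vec X=(\vec I-\vec P\vec P^\dagger)(\mathrm d\vec P)\vec R-(\vec P^\dagger)^\T(\mathrm d\vec P)^\T\vec X,
\]
and the two terms are orthogonal. For entry $(j,i)$ of $\vec\Gamma$ we have $\mathrm d\vec P=\sqrt{\sigma_j}\,\vec e_j(\bphi(\lambda_j)\otimes\vec e_i)^\T$. Since $\sum_j\sigma_j\bphi(\lambda_j)\bphi(\lambda_j)^\T=\vec I$ over all indices and $\sigma_j\|\bphi(\lambda_j)\|_2^2\le\alpha$,
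\[
\sum_{j,i}\|(\mathrm d\vec P)\vec R\|_\F^2\le\|\vec R\|_\F^2,\qquad
\sum_{j,i}\|(\mathrm d\vec P)^\T\vec X\|_\F^2\le\alpha b\,\|\vec X\|_\F^2 .
\]
Hence $\|\nabla\vec V\|_\F^2\le1/(2s_0^4)$. Also, $s_{\min}$ is $\sqrt\alpha$-Lipschitz in $\vec\Gamma$, so $\|\nabla\chi_{\mathcal J}\|_\F\le1/s_0$. The vector field $\vec N=\chi_{\mathcal J}\vec V$, extended by zero, is therefore bounded and Lipschitz, and almost everywhere
\[
\|\vec N\|_\F^2+\|\nabla\vec N\|_\F^2\le\frac1{4s_0^2}+\Bigl(\frac1{\sqrt2}+\frac12\Bigr)^2\frac1{s_0^4}\le\frac4{s_0^4}=J^2 .
\]
Define $\langle\vec S,\vec Y\rangle=\langle\vec\Gamma,\vec N\rangle-\operatorname{div}\vec N$, which is linear in $\vec Y$. The first claim is Gaussian integration by parts. The second follows from the standard inequality $\EE(\langle\vec\Gamma,\vec N\rangle-\operatorname{div}\vec N)^2\le\EE\|\vec N\|_\F^2+\EE\|\nabla\vec N\|_\F^2$ \cite[Prop.~1.3.1]{Nualart}.
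\end{proof}

A Taylor bound applied for each fixed $\gam$ would lose a factor $\|\gam\gam^\T\|_\F\approx b$ at every order. The next lemma loses only $\sqrt b$. This is why the block size in Theorem~\ref{thm:main} is nearly linear in $b$.

\begin{lemma}\label{lem:particle}
Let $g\in C^r(\cZ)$ satisfy $\|\nabla^kg\|_\F\le J^k$ everywhere, for $0\le k\le r$. There are tensors $\vec C_k$, depending linearly on $\nabla^kg(\vec 0)$, such that $\|\vec C_k\|_\F\le(2J\sqrt b)^k$ and, for Gaussian $\gam\in\RR^b$ and all $\vec x\in\RR^h$,
\[
\Bigl|\EE g(\vec x\otimes\gam\gam^\T)-\sum_{k=0}^{r-1}\langle\vec C_k,\vec x^{\otimes k}\rangle\Bigr|\le r\sqrt b\,\bigl(2J\sqrt b\,\|\vec x\|_2\bigr)^r .
\]
\end{lemma}

\begin{proof}
For $\vec X\in\RR^{b\times b}$, let $G(\vec X)=g(\vec x\otimes(\vec X+\vec X^\T)/2)$. Then $\|\nabla^kG\|_\F\le\theta^k$, where $\theta=J\|\vec x\|_2$. Let $\vec D$ be the matrix of commuting operators $\partial/\partial X_{ij}$. It is symmetric when applied to $G$ or its derivatives.

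For an operator of the form $\langle\vec B,\nabla^k\rangle$ with constant coefficient tensor $\vec B$, define its norm as the least possible $\|\vec B\|_\F$. This norm is submultiplicative. Counting coefficients gives
\begin{equation}\label{eq:opnorms}
\|\tr(\vec D^k)\|\le b^{k/2},\qquad\|\gam^\T\vec D^k\gam\|\le\|\gam\|_2^2\,b^{(k-1)/2}.
\end{equation}

For $t\in[0,1]$, let $\EE_t$ denote evaluation at $\vec X=t\gam\gam^\T$ followed by expectation. If $G_1$ is a constant-coefficient derivative of $G$, then $\frac{\mathrm d}{\mathrm dt}\EE_t[G_1]=\EE_t[(\gam^\T\vec D\gam)G_1]$. The gradient of $G_1(t\gam\gam^\T)$ in $\gam$ is $2t(\vec DG_1)\gam$. Gaussian integration by parts therefore gives
\begin{equation}\label{eq:stein}
\EE_t[(\gam^\T\vec D^i\gam)G_1]=\EE_t[\tr(\vec D^i)G_1]+2t\,\EE_t[(\gam^\T\vec D^{i+1}\gam)G_1],
\end{equation}
provided no derivative of order greater than $r$ appears.

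Define operators $R_k(t)$, homogeneous of order $k$, by the formal series
\[
\sum_{k\ge0}R_k(t)\,y^k=\exp\Bigl(\sum_{i\ge1}\frac{(2y)^i(1-t^i)}{2i}\tr(\vec D^i)\Bigr).
\]
Then $R_0=1$, $R_k(1)=0$ for $k\ge1$, and
\begin{equation}\label{eq:Rprime}
R_k'(t)=-\sum_{i=1}^k(2t)^{i-1}\tr(\vec D^i)\,R_{k-i}(t).
\end{equation}
By \eqref{eq:opnorms}, $\|R_k(t)\|$ is at most the coefficient of $y^k$ in $(1-2\sqrt b\,y)^{-1/2}$, and hence at most $(2\sqrt b)^k$.

Consider $\psi(t)=\sum_{k<r}\EE_t[R_k(t)G]$. Applying \eqref{eq:stein} repeatedly, the derivative of its $k$th term is
\[
\EE_t[R_k'G]+\sum_{i=1}^{r-k-1}(2t)^{i-1}\EE_t[\tr(\vec D^i)R_kG]+(2t)^{r-k-1}\EE_t[(\gam^\T\vec D^{r-k}\gam)R_kG].
\]
After summing over $k$, the first two groups of terms cancel by \eqref{eq:Rprime}. Using \eqref{eq:opnorms} and $\EE\|\gam\|_2^2=b$ on the rest,
\[
|\psi'(t)|\le\sum_{k<r}2^{r-k-1}\,b^{(r-k+1)/2}\,(2\sqrt b)^k\,\theta^r\le r\sqrt b\,(2\sqrt b\,\theta)^r .
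\]
Finally, $\psi(1)=\EE G(\gam\gam^\T)$ and $\psi(0)=\sum_{k<r}(R_k(0)G)(\vec 0)$. The $k$th term of this sum is $\langle\vec C_k,\vec x^{\otimes k}\rangle$, where $\vec C_k$ is the contraction of $\nabla^kg(\vec 0)$ with the coefficient tensor of $R_k(0)$ over the matrix indices. Its norm is at most $J^k(2\sqrt b)^k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hidden}]
Assign each kept index $j\ne j_0$ with $\sigma_j>0$, independently and uniformly, to one of $r$ groups $\mathcal J_1,\dots,\mathcal J_r$. Write $\vec Z_i$, $\chi_i$, $\vec S_i$ for the objects attached to $\mathcal J_i$.

We first check that the cutoffs are rarely active. For a fixed group, $\vec P^\T\vec P$ dominates the sum over $j\ne j_0$ of the independent matrices
\[
\mathbf 1_{j\in\mathcal J_i}\,\mathbf 1_{\|\gam_j\|_2^2\le6b}\;\sigma_j\,\bphi(\lambda_j)\bphi(\lambda_j)^\T\otimes\gam_j\gam_j^\T ,
\]
each of norm at most $6\alpha b$. Since $\EE\|\gam\|_2^4\le3b^2$, the truncated matrix $\gam\gam^\T\mathbf 1_{\|\gam\|_2^2\le6b}$ has mean at least $\vec I/2$. The mean of the sum is therefore at least $\frac{1-\alpha}{4r}\vec I\succeq\frac1{8r}\vec I$.

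The matrix Chernoff inequality \cite{Tropp} states that a sum of independent positive semidefinite $m\times m$ matrices of norm at most $R$, with mean at least $\mu\vec I$, has an eigenvalue below $\mu/2$ with probability at most $me^{-\mu/(8R)}$. Since $\chi_i=1$ when $s_{\min}^2\ge1/(16r)$,
\begin{equation}\label{eq:cutoff}
\PP(\text{some }\chi_i<1)\le rhb\exp\Bigl(-\frac1{384\,r\alpha b}\Bigr)\le3rqb\,2^{-r}.
\end{equation}

Now condition on the groups, on $(\lambda_j')_{j\ne j_0}$, on the internal randomness of $F$, and on the $\gam_j$ with $j\ne j_0$ outside the groups. By \eqref{eq:repro} applied to monomials, for $x\in H$ we can write
\[
F=\tilde F\bigl(\vec Z_1+\dots+\vec Z_r+\bphi(x)\otimes\gam_{j_0}\gam_{j_0}^\T\bigr),
\]
where $\tilde F:\cZ\to[-1,1]$ does not depend on $x$. Set
\[
g(\vec Z)=\EE[\chi_1\cdots\chi_r\,\tilde F(\vec Z+\vec Z_1+\dots+\vec Z_r)].
\]
Suppose for the moment that $\tilde F$ is smooth with bounded derivatives. Applying Lemma~\ref{lem:score} once to each of the first $k$ groups gives
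\begin{equation}\label{eq:derivs}
\nabla^kg(\vec Z)=\EE\bigl[\chi_{k+1}\cdots\chi_r\,\tilde F(\vec Z+\vec Z_1+\dots+\vec Z_r)\;\vec S_1\otimes\dots\otimes\vec S_k\bigr].
\end{equation}
The $\vec S_i$ are independent, so $\EE\langle\vec B,\vec S_1\otimes\dots\otimes\vec S_k\rangle^2\le J^{2k}\|\vec B\|_\F^2$ for every tensor $\vec B$. Thus $\|\nabla^kg\|_\F\le J^k$.

Apply Lemma~\ref{lem:particle} with $\vec x=\sqrt\alpha\,\vec v(x)$, and note that $2J\sqrt{\alpha b}=1/100$. After absorbing $\alpha^{k/2}$ into $\vec C_k$, we obtain $\|\vec C_k\|_\F\le100^{-k}$ and
\[
\Bigl|\EE g(\bphi(x)\otimes\gam\gam^\T)-\sum_{k<r}\langle\vec C_k,\vec v(x)^{\otimes k}\rangle\Bigr|\le r\sqrt b\,100^{-r}\qquad(x\in H).
\]
By \eqref{eq:derivs}, the expression inside the absolute value and the entries of $\vec C_k$ are integrals of $\tilde F$ against finite signed measures that do not depend on $\tilde F$. The bounds therefore extend to every measurable $\tilde F$ with values in $[-1,1]$.

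Average over the conditioning, which preserves the bounds on $\vec C_k$. Removing the cutoffs changes the expectation by at most \eqref{eq:cutoff}, and the theorem follows.
\end{proof}

\subsection{One-sided approximations}

Let $N=e^L=dbq/(\eta\delta)$. Below, $\tau$ denotes a quantity of absolute value at most $(Nr)^C2^{-r}$, where $C$ does not depend on $C_0$. Its value may change between occurrences. There are finitely many such bounds, and we take $C_0$ large enough that all of them are below $10^{-3}$.

\begin{proof}[Proof of Lemma~\ref{lem:sandwich}]
We construct $p_+$. The same argument for $-f$ gives $p_-$.

If $\sigma=0$, then all $\bar\omega_j$ vanish and a large constant will do. Otherwise, since \eqref{eq:admissible} is homogeneous and $\sigma$ is maximal, some weight equals $1$. So $H$ contains an eigenvalue $x_0$. By shifting and scaling $f$ and the competitor's answers, we may assume $f(x_0)=0$ and $\epsilon=1$. Then $|f|\le N$ on $I$ by \eqref{eq:eta}.

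\emph{Step 1: amplification.}
Use Lemma~\ref{lem:sim} to simulate $16r$ independent runs of the competitor from block moments with $16rb$ columns. If at least half of the runs answer, return the median $\hat t$ of their answers, and otherwise decline. A wrong median requires at least a quarter of the runs to answer wrongly. By Hoeffding's inequality,
\begin{equation}\label{eq:sound}
\PP(\text{answer and }|\hat t-t|>1)\le2^{-r},\qquad t\equiv\sum_jf(\lambda_j'),
\end{equation}
for every spectrum $(\lambda_j')$ in $I$.

By Markov's inequality, with probability at least $0.97$ the spectrum of $\vec A^\sharp$ is one on which a single run declines with probability at most $1/3$. Hoeffding's inequality then shows that the amplified procedure declines on the resampled spectrum with probability at most $0.03+2^{-r}\le1/20$. The value of $\alpha$ in \eqref{eq:params} is the one required by Theorem~\ref{thm:hidden} for $16rb$ columns.

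\emph{Step 2: a least favorable resampling.}
Let $H_0\subseteq H$ be any finite set containing the eigenvalues that lie in $H$. Write $[x]$ for the unit mass at $x$. For a nonnegative measure $\xi$ on $H_0$ of mass $|\xi|\le1$, define the probability distribution
\[
\pi_\xi=\frac1d\sum_{j=1}^d[\lambda_j]+\frac1d\sum_{j:\lambda_j\in H}\bigl(\xi-|\xi|\,[\lambda_j]\bigr).
\]
Under $\PP_\xi$, each eigenvalue is independently kept with probability $1/2$ and otherwise drawn from $\pi_\xi$. Thus $\xi=0$ gives the spectrum of $\vec A^\sharp$.

Let $\ell$ be $\hat t-t$ clipped to $[-1,1]$ if the procedure answers, and let $\ell=40$ if it declines. Choose $\xi$ to minimize $\EE_\xi\ell+10|\xi|$, which is a polynomial on a simplex. The value at $\xi=0$ is at most $3$, and $\ell\ge-1+40\cdot\mathbf 1_{\rm decline}$. So the minimizer satisfies
\begin{equation}\label{eq:minimizer}
\PP_\xi(\text{decline})\le1/10,\qquad|\xi|\le2/5 .
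\end{equation}

Let $\PP^x$ and $\EE^x$ refer to the experiment in which a uniformly random index receives the eigenvalue $x$ and all other indices are treated as under $\PP_\xi$. Put
\[
\psi(x)=\EE^x\ell,\qquad\psi_*=\min_{H_0}\psi,\qquad a(x)=\PP^x(\text{answer}).
\]
By the product rule, the derivative of the objective in the direction $[x]$ is $10+\frac12\sum_{j:\lambda_j\in H}(\psi(x)-\psi(\lambda_j))$. This direction is feasible because $|\xi|<1$, so the derivative is nonnegative. Taking $x$ to minimize $\psi$ gives
\begin{equation}\label{eq:gap}
\sum_{j:\lambda_j\in H}(\psi(\lambda_j)-\psi_*)\le20 .
\end{equation}

\emph{Step 3: bounds on $a$ and $f$.}
Under $\PP_\xi$, let $X$ count the indices that are redrawn and receive $x_0$. This variable is binomial with mean $m\ge(1-|\xi|)/2\ge0.3$, and $\EE_\xi[X\mathbf 1_{\rm decline}]=m(1-a(x_0))$. Cauchy--Schwarz and \eqref{eq:minimizer} give
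\[
1-a(x_0)\le\sqrt{(1+1/m)/10}<2/3 .
\]
Theorem~\ref{thm:hidden}, averaged over $j_0$, applies to $\EE^x$. In particular, for any $F$ allowed there, $\EE^xF$ varies by at most $2/99+\tau\le1/40$ over $H$. Hence $a\ge0.3$ on $H$.

Let $t'$ be the sum of $f$ over the other $d-1$ eigenvalues, so that $t=t'+f(x)$ under $\PP^x$. The event that the procedure answers with $|\hat t-t'|\le1$ has probability at least $1/3-2^{-r}$ under $\PP^{x_0}$. It therefore has probability at least $1/4$ under $\PP^x$ for every $x\in H$. Comparing with \eqref{eq:sound} shows that $|f|\le2$ on $H$.

\emph{Step 4: a majorant on $H$.}
If the procedure answers, let $F+\psi_*$ be $\hat t-t'$ clipped to $[-3,3]$. Otherwise let $F+\psi_*=40$. Then $|F|\le43$, and $F/43$ is of the form allowed in Theorem~\ref{thm:hidden}. Outside the event in \eqref{eq:sound}, we have $\ell-\psi_*=F-f(x)\mathbf 1_{\rm answer}$. Taking expectations,
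\begin{equation}\label{eq:ratio}
\frac{\EE^xF}{a(x)}-f(x)=\frac{\psi(x)-\psi_*}{a(x)}+\tau\qquad(x\in H_0).
\end{equation}

We now approximate the ratio by a polynomial. Give a series $P(\vec v)=\sum_k\langle\vec C_k,\vec v^{\otimes k}\rangle$ the submultiplicative norm $\|P\|_*=\sum_k2^k\|\vec C_k\|_\F$. By Theorem~\ref{thm:hidden}, on $H$,
\[
\EE^xF=P(\vec v(x))+\tau,\qquad a(x)=a_0+R(\vec v(x))+\tau,
\]
where $\|P\|_*\le44$, $\|R\|_*\le1/49$, and $a_0\ge1/3-1/99-|\tau|\ge0.3$. The Neumann series gives $\|P/(a_0+R)\|_*\le176$. Dropping its terms of order $r$ and higher changes it by at most $176\cdot2^{-r}$ when $\|\vec v\|_2\le1$.

Add a suitable constant of size $\tau$ to the truncated series. By \eqref{eq:gap} and \eqref{eq:ratio}, we obtain $p(x)=\sum_{k<r}\langle\vec C_k,\vec v(x)^{\otimes k}\rangle$ with
\begin{equation}\label{eq:majorant}
\sum_{k<r}\|\vec C_k\|_\F\le180,\qquad p\ge f+2^{-r}\ \text{ on } H_0,\qquad\sum_{j:\lambda_j\in H}(p-f)(\lambda_j)\le70 .
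\end{equation}
For each finite $H_0$, the coefficients satisfying \eqref{eq:majorant} form a nonempty compact set. These sets have the finite intersection property, so \eqref{eq:majorant} can be satisfied with $H$ in place of $H_0$.

\emph{Step 5: extension to $I$.}
If $\|\cdot\|_\sigma$ is a norm on $\cP_{2q}$, let $\zeta=0$. Otherwise at most $2q$ distinct eigenvalues have positive weight, and we let $\zeta$ be the monic polynomial with these roots. In both cases, $K(x)<\infty$ exactly when $\zeta(x)=0$. Define
\[
p_+(x)=p(x)+(N+181)\,\|\vec v(x)\|_2^{2r}+M\zeta(x)^2\in\cP_{4qr},\qquad c_+=\vec C_0 .
\]
Suppose $x\in I$ and $\zeta(x)=0$. Either $x\in H$, or $\|\vec v(x)\|_2>1$ and $|p(x)|\le180\|\vec v(x)\|_2^{2r}$. In both cases the first two terms of $p_+(x)$ together strictly exceed $f(x)$. By continuity and compactness, $p_+\ge f$ on all of $I$ once $M$ is large enough.

It remains to bound the two sums. Indices with $\sigma_j=0$ contribute nothing. For the others, $\zeta(\lambda_j)=0$ and $\|\vec v(\lambda_j)\|_2^2\le1/\sigma_j$, so $|p_+(\lambda_j)|\le(N+361)\sigma_j^{-r}$. The indices in $\cD$ thus contribute $\tau$ to each sum.

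For $j\notin\cD$ we have $\sigma_j=1$ and $\|\vec v(\lambda_j)\|_2^2\le1/2$, so $p_+(\lambda_j)=p(\lambda_j)+\tau$. By \eqref{eq:majorant}, the first sum is at most $70+\tau$. For the second, let $\vec C_k\vec v$ denote contraction in one index. Orthonormality of the $\phi_a$ gives, for $k\ge1$,
\[
\sum_{j\notin\cD}\langle\vec C_k,\vec v(\lambda_j)^{\otimes k}\rangle^2\le\sum_j\sigma_j\|\vec C_k\vec v(\lambda_j)\|_\F^2=\|\vec C_k\|_\F^2/\alpha .
\]
By the triangle inequality, the second sum is at most $(180/\sqrt\alpha+\tau)^2+\tau\le200^2/\alpha$.
\end{proof}

\subsection{Error of the Krylov-aware estimator}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
We may rotate $\vec W$ so that $\vec W^\T\vec A\vec W$ is diagonal. Each column $\vec w$ then satisfies $\|(\vec A-\theta\vec I)\vec w\|_2\le\eta$ for some $\theta\in I$. By \eqref{eq:eta}, $|f(x)-f(\theta)|\le(\epsilon/d)(1+|x-\theta|/\eta)$ on $I$. Integrating against the spectral measure of $\vec w$ gives $|\vec w^\T f(\vec A)\vec w-f(\theta)|\le2\epsilon/d$. The same holds for $\vec T$, since $\vec T\vec w=\vec A\vec w$. Therefore
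\begin{equation}\label{eq:locked}
|\tr(\vec W^\T f(\vec T)\vec W)-\tr(\vec W^\T f(\vec A)\vec W)|\le4\epsilon .
\end{equation}

Complete $\vec W$ to an orthonormal basis $[\vec W,\vec W_\perp]$ of $\cK$. The remaining parts of the estimate and of the true trace are
\[
\hat\mu(f)=\tr(\vec W_\perp^\T f(\vec T)\vec W_\perp)+t_{\rm rem}(f),\qquad\mu(f)=\sum_j\omega_jf(\lambda_j).
\]
Both are positive linear functionals on continuous functions on $I$. By \eqref{eq:cert1} and \eqref{eq:cert2},
\begin{equation}\label{eq:positive}
|\hat\mu(f)-\mu(f)|\le E+\max_\pm|\hat\mu(p_\pm)-\mu(p_\pm)| .
\end{equation}

Let $d'=d-\dim\cK$. If $d'=0$, the last term vanishes by \eqref{eq:exact}. Otherwise let $\vec M$ be the compression of $p_\pm(\vec A)-c_\pm\vec I$ to $\cK^\perp$. Then $\|\vec M\|_\F^2\le V$, because $\|(\vec I-\vec Q\vec Q^\T)\vec u_j\|_2^2\le\omega_j$. By \eqref{eq:exact}, $\hat\mu(p_\pm)-\mu(p_\pm)$ is the average of $B$ independent copies of
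\[
X=d'\,\frac{\vec y^\T\vec M\vec y}{\vec y^\T\vec y}-\tr(\vec M)=\EE\Bigl[\vec y^\T\vec M\vec y-\tr(\vec M)\Bigm|\vec y/\|\vec y\|_2\Bigr],
\]
where $\vec y$ is standard Gaussian on $\cK^\perp$. Jensen's inequality and the bound $-z-\frac12\log(1-2z)\le2z^2$ for $|z|\le1/4$ give $\EE e^{tX}\le e^{2t^2V}$ for $|t|\le1/(4\sqrt V)$. Taking $t=\pm\epsilon/(4V)$ shows that the average exceeds $\epsilon$ in absolute value with probability at most $2\exp(-B\epsilon^2/(8V))$. A union bound over $p_\pm$, with \eqref{eq:locked} and \eqref{eq:positive}, finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use the parameters \eqref{eq:params}, for which $1/\alpha=O(bL^3)$. If the constant in the theorem is large enough, then $n>4qr$, and the conclusion of Theorem~\ref{thm:found} holds with probability at least $1-\delta/2$. Assume that it does.

Let $\vec W$ be an orthonormal basis for the span of the vectors $\vec Q\vec Q^\T\vec u_j$, $j\in\cD$. For these $j$ we have $\omega_j=\operatorname{dist}(\vec u_j,\cK)^2$. Hence $\omega_j\le\bar\omega_j$ for every $j$.

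Let $\vec\Pi=\sum_{j\in\cD}\vec u_j\vec u_j^\T$. Then $\|(\vec I-\vec W\vec W^\T)\vec\Pi\|_2\le\sqrt d\,2^{-r}<1$. The two projectors therefore have equal rank, and $\|\vec W\vec W^\T-\vec\Pi\|_2\le\sqrt d\,2^{-r}$. Since $\vec\Pi$ commutes with $\vec A$ and $\|\vec A\|_2\le1$,
\[
\|(\vec I-\vec W\vec W^\T)\vec A\vec W\|_2\le2\sqrt d\,2^{-r}\le\eta .
\]
Together with the polynomials from Lemma~\ref{lem:sandwich}, $\vec W$ thus forms a
\begin{equation}\label{eq:goodcert}
\bigl(142\epsilon,\ (200\epsilon)^2/\alpha\bigr)\text{-certificate}.
\end{equation}
By Lemma~\ref{lem:cert}, the error is at most $147\epsilon$ except with probability $4\exp(-B\alpha/320000)$. This is at most $\delta/2$ when $B\ge CbL^4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ada}]
Fix one pass through the loop and condition on $\vec\Omega$. For each $j$, the variable $\frac1B\sum_i(\vec u_j^\T\tilde{\vec y}_i)^2$ is distributed as $\|(\vec I-\vec Q\vec Q^\T)\vec u_j\|_2^2\,\chi_B^2/B$. We have $\PP(\chi_B^2/B\notin[1/2,2])\le2e^{-B/16}$. So, except with probability $2de^{-s}$,
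\begin{equation}\label{eq:pilot}
\omega_j/2\le\hat\omega_j\le2\omega_j\qquad\text{for all } j \text{ and all } \vec W .
\end{equation}

When \eqref{eq:pilot} holds, an accepted empirical certificate is a $(600\epsilon,B\epsilon^2/(8s))$-certificate. By Lemma~\ref{lem:cert}, this pass returns an answer with error above $605\epsilon$ with probability at most $(2d+4)e^{-s}\le\delta/(2d)$. There are at most $d$ passes, which proves the first claim.

For the second claim, choose powers of two $B_*=O(bL^4)$ and $n_*=O(qL)$ that satisfy the conditions of Theorem~\ref{thm:main} and $B_*\ge32\cdot200^2\,s/\alpha$. This is possible because $s=O(L)$. If the algorithm reaches this pair, then \eqref{eq:goodcert} and \eqref{eq:pilot} both hold with probability at least $1-\delta$. In that case an empirical certificate exists and the algorithm stops.

Each pass costs at most $4Bn$ matvecs, and $O(L)$ passes share a given value of $Bn$. The total cost is therefore $O(B_*n_*L)=O(bqL^6)$. If $B_*n_*>d$, the same bound covers the whole loop and the final line.
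\end{proof}

\section{Conclusions and future work}

Up to logarithmic factors in the block size and depth, deflating the whole Krylov subspace and applying Gauss quadrature to the remainder is as accurate as any method that can certify its answer. This holds for every spectrum and every continuous function. Better processing of the same data can still improve constants and logarithms, which matter in practice and which our analysis does not resolve.

The main question left open concerns total matvecs. Multilevel methods \cite{HT} give different depths to different starting vectors, and so can use far fewer than $bq$ products. It would be interesting to know whether a multilevel Krylov-aware estimator is instance optimal for that cost. We also do not know whether $\vec A^\sharp$ can be replaced in Definition~\ref{def:cert} by a random rotation of $\vec A$ itself. Finally, a practical version of Algorithm~\ref{alg:ada} would need an efficient choice of $\vec W$ and an analysis in finite precision.

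\end{document}
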